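# An Approximation Scheme for Adaptive Unified Screening of Many Diseases with Bounded Total Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Narter et al. (2025) posed a joint screening and diagnosis problem for competing diseases and analyzed a restriction of it, the referral problem, for two diseases. We give an approximation scheme for the joint problem with any number of diseases. We assume that diseases are independent given the patient's risks, that tests have boundedly many possible results, and that the expected number of diseases present is bounded. For every fixed $\varepsilon>0$, our policy respects the budget and all false positive limits, and its expected survival is within an $\varepsilon$ fraction of the horizon of the adaptive optimum. The running time is polynomial in the number of diseases for every fixed horizon. If screening that has stopped cannot be resumed, it is polynomial in the horizon too. The polynomials have very large degree, and computing the exact optimum is #P-hard. The scheme rests on a new sampling theorem for independent controlled processes that interact through rare events.

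## 1. Introduction

A test for one disease changes the patient's life expectancy, and so changes the value of screening for every other disease. Narter et al. (2025) capture this interaction in a joint problem, where each decision may depend on all earlier results. The state space of that problem is exponential in the number $N$ of diseases. They therefore study referral, which switches fixed protocols on or off at the start, and characterize its solution for $N=2$.

Referral can be far from optimal. Suppose that two diseases each have risk $1/2$ and strike at time 2, and that no false diagnosis is allowed. The first has a free test that never misses but occasionally raises a false alarm, so it can never be diagnosed. The second has a perfect test, affordable for half of the patients. Referral raises the probability of surviving to the horizon by at most $1/8$. Giving the second test to those who pass the first raises it by almost $1/4$.

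We show that the joint problem can be solved to any fixed accuracy without exponential dependence on $N$. Let $T_0$ be the horizon, and suppose that each patient's risks sum to at most $H$. For conditionally independent diseases and tests with boundedly many results, we compute a feasible policy within $\varepsilon T_0$ of the optimum in time $(\text{input size})^{O(k)}$ (Theorem 5.2). Here:

- $k=T_0^{O((H/\varepsilon)^4)}$ for unrestricted policies;
- $k=\exp(O((H/\varepsilon)^4))$ when stopped screening is never resumed.

In the resulting policy, at most $k$ disease programs ever write to a shared record. Every program acts on that record and its own results alone.

The main difficulty is that a rare disease cannot be treated as a small perturbation. Its posterior may climb from $1/N$ to one, and the other programs must then react. We solve a reweighted random sample of the programs and use the solution to drive a virtual patient. A real program enters the virtual patient when its posterior crosses a random threshold. An entropy argument shows that this exchange rarely fails for a disease that is actually present. The resulting sampling theorem (Theorem 4.4) allows arbitrary finite dynamics and any bounded reward that depends on the diseases present.

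## 2. Related Work

Screening has been optimized with partially observed decision processes for one disease (Ayer et al., 2012), under resource limits (Cevik et al., 2018), and for one disease in the presence of a chronic condition (Hajjar & Alagoz, 2023). Narter et al. (2025) is the closest work and supplies our model. We know of no earlier approximation scheme for their joint problem.

Several neighboring problems have guarantees with many components. Weakly coupled decision processes have additive rewards (Adelman & Mersereau, 2008; Zhang et al., 2025), which excludes competing risks. Fu et al. (2018) give approximation schemes when each item is used once and the system's value is monotone and takes boundedly many levels. Chawla et al. (2025) allow a decision process for each item and obtain constant factors for selection objectives. Anand et al. (2025) subsample agents that share a state space and each contribute a $1/N$ share of the reward. Table 1 summarizes the comparison.

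**Table 1: Guarantees for problems with several components.**

| Reference | Components | Interaction | Guarantee |
|---|---|---|---|
| Narter et al. (2025) | Two fixed protocols | Competing risks | Structure of optimal referral |
| Fu et al. (2018) | Single-use items | Monotone value | Approximation scheme |
| Chawla et al. (2025) | Decision processes | Selection | Constant factor |
| Anand et al. (2025) | Similar small agents | Average reward, global agent | Sampling bound |
| This work | Decision processes with bounded total risk and decision length | Any reward of the diseases present | Approximation scheme |

Our proof borrows three ideas. Constant-size samples determine the value of dense constraint satisfaction problems (Arora et al., 1999; Alon et al., 2003). Revealing a random set of variables removes most correlations, by an entropy argument (Montanari, 2008; Barak et al., 2011; Raghavendra & Tan, 2012). Giving a controller extra information bounds its optimal value (Brown et al., 2010). The first two ideas concern static problems. We develop a version that respects the order of time and handles rare events.

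## 3. Problem Formulation

### 3.1. The Joint Screening Problem

**Diseases and Adverse Events.** A risk vector $x\in[0,1]^N$ is drawn from a distribution given as a finite list. We assume $\sum_n x_n\le H$ for every listed vector, where $H\ge1$. Given $x$, the diseases are independent. Disease $n$ is present ($\Theta_n=1$) with probability $x_n$. It then has an adverse event at a time $T_n\ge1$ with distribution function $F_n$, unless it is diagnosed before $T_n$. Let $T^*$ be the time of the first event that is not averted.

**Samples and Diagnoses.** Disease $n$ may be sampled, at cost $c_n$, on the dates of a calendar $\mathcal C_n\subseteq\{0,\dots,T_0-1\}$, where $T_0\ge2$. The calendar may contain every date. Results take at most $q$ values. Given $\Theta_n$, they are i.i.d. and independent of $T_n$.

On each date, a possibly randomized policy uses $x$ and the whole history to choose samples. It then sees the results and chooses diagnoses. Diagnoses are permanent, and events are observed when they occur. Either one ends the sampling of that disease.

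**Objective.** Given a budget $B>0$ and limits $\alpha_n$, the problem is

$$
\begin{aligned}
\text{maximize}\quad&\mathbb E[\min\{T_0,T^*\}]\\
\text{s.t.}\quad&\mathbb E[\text{cost of all samples}]\le B,\\
&\mathbb P\{\Theta_n=0,\ n\text{ is diagnosed}\}\le\alpha_n,\quad n\in[N].
\end{aligned}\tag{1}
$$

A policy is *uninterrupted* if it samples each disease on an initial segment of its calendar. Its stopping and diagnostic decisions may still depend on all results. Every referral policy is uninterrupted, with its schedules as calendars.

### 3.2. Systems of Programs

**Programs.** A *system* has $N$ programs with disjoint finite state sets and initial states $s_n^0$. There are finitely many steps $\tau$, each owned by a prescribed program. If the owner is in state $s$, the controller chooses an action $a$ using the whole history. The owner uses a vector $r_\tau(s,a)\ge0$ of resources and moves to $s'$ with probability $P_\tau(s'|s,a)$. We require three properties.

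- **(P1)** Each state has a *risk* $p(s)\in[0,1]$ with $\sum_{s'}P_\tau(s'|s,a)p(s')=p(s)$. Final risks are 0 or 1. The initial risks $x_n=p(s_n^0)$ sum to at most $H$.
- **(P2)** An *idle* action that uses no resources is always available. It is the only action when $p(s)=0$.
- **(P3)** The reward lies in $[0,1]$ and is an efficiently computable function of the set of final states with risk 1.

A *population* is a finite list of systems with probabilities, and the controller sees which system is drawn. A policy is *feasible* if its expected resource use is at most a given vector $b$.

**Decision Length.** A *code* assigns rational or infinite numbers $\ell_\tau(s,a)\ge0$ with $\sum_a e^{-\ell_\tau(s,a)}\le1$. The *length* of a policy is

$$\mathbb E\sum_\tau p(s_\tau)\,\ell_\tau(s_\tau,a_\tau),$$

where $s_\tau$ and $a_\tau$ are the owner's state and action. It measures the information needed to describe the decisions taken for the diseases that are present.

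## 4. The Sampling Theorem

Fix $\varepsilon\in(0,1)$ and a length bound $D\ge H$, and set

$$\eta=\frac{\varepsilon}{12H},\qquad \Lambda=\frac{2D}{H\eta^3},\qquad K=\left\lceil \frac{e^{\Lambda}}{\eta}\right\rceil,\qquad k=\left\lceil \frac{KH}{\eta^2}\right\rceil.\tag{2}$$

We enlarge each state so that it records the highest risk its program has reached. This at most squares the number of states. All proofs are in the appendices.

**The Sampled Problem.** A *weight* is a function $w$ from states to $[0,1]$ that is positive where $p>0$, equals 1 where $p=1$, and satisfies $\sum_{s'}P_\tau(s'|s,a)w(s')\le w(s)$. A *configuration* is a set of states of distinct programs.

In the problem $\mathcal M(w)$, the controller sees and controls a configuration. A step whose owner is absent changes nothing. An owner that takes action $a$ in state $s$ moves to $s'$ with probability

$$P_\tau(s'|s,a)\,w(s')/w(s),\tag{3}$$

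and otherwise leaves the configuration for good. This is a Doob transform. The step's resources and length are divided by $w(s)$, and the reward is as in (P3). The *standard* initial law includes each $s_n^0$ independently with probability $w(s_n^0)$. Thus $\mathcal M(1)$ is the original problem.

The *flow* of a policy lists the joint law of configuration and action at each step. Flows are the nonnegative solutions of the linear equations that link consecutive steps. Each flow is realized by the Markov policy that uses its conditional action probabilities (Derman & Strauch, 1966; Altman, 1999).

**Lemma 4.1.** *Let $v\le w$ be weights. Thin a flow of $\mathcal M(w)$ by keeping each state $s$ independently with probability $v(s)/w(s)$. The result is a flow of $\mathcal M(v)$ with the same reward, resource use and length.*

Let $w^*=\min\{1,Kp\}$. Under its standard law, the expected number of programs is at most $KH$, so there are $k$ or more with probability at most $\eta^2$. Let $\sigma\ge1-\eta^2$ be the probability that there are at most $k$. A *truncated flow* is a flow of $\mathcal M(w^*)$ that starts from the standard law conditioned on this event.

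Our linear program chooses one truncated flow for each system. With expectations over the population, it is

$$\text{maximize }\ \mathbb E[\sigma\cdot\text{reward}]\quad\text{s.t.}\quad\mathbb E[\sigma\cdot\text{resources}]\le b,\quad\mathbb E[\sigma\cdot\text{length}]\le D.\tag{4}$$

The sampled controller knows a short list containing every disease that is present. We must show that a real controller can do almost as well without it.

**The Virtual Patient.** Fix a truncated flow $\rho$ of finite length $d$. Draw $\kappa$ with $\ln\kappa$ uniform on $(0,\Lambda)$. Independently, put each program in a set $\Sigma$ with probability $\eta$. A state is *loud* if its program's risk has reached $1/\kappa$, and *quiet* otherwise. Define

$$m(s)=m_\kappa(s)=\begin{cases}\kappa p(s)&s\text{ quiet},\\ \min\{1,\kappa p(s)/\eta\}&s\text{ loud}.\end{cases}$$

A newly loud state has $m=1\le\kappa p$. Together with (P1) and concavity, this shows that $m$ is a weight. Also $m\le w^*$. The *virtual patient* is the Markov process, with law $Q$, that realizes the thinning of $\rho$ to $m$.

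A virtual state is *visible* if it is loud or its program is in $\Sigma$. The *record* $G$ starts empty. Its first update shows the visible initial states, and each step then makes one update:

- An owner in a visible state shows its action and its next state or departure.
- Any other owner *announces* its new state if that state is loud, and shows nothing otherwise.

The record determines the visible part of the configuration at all times.

Let $\mathcal N$ contain the programs outside $\Sigma$ with $0<x_n<1/\kappa$. Such a program is *hidden* until it is announced. Write $\zeta_n$ for its virtual state, or $\bot$ if it is absent. Let $I_n$ be the expected sum, over updates $G\to G'$ that $n$ does not own and at which it is hidden, of the mutual information between $\zeta_n$ and $G'$ under $Q(\cdot\,|G)$. The first update has no owner.

**Lemma 4.2.** *On average over $\kappa$ and $\Sigma$,*

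$$\mathbb E\Big[\frac1\kappa\sum_{n\in\mathcal N}I_n\Big]\le\mathcal I(d):=2H\eta^2+\frac{2d}{\eta\Lambda}.$$

**The Real Policy.** The policy produces a record with law $Q$, using real results wherever it can. Each real program has one of three statuses. It is *live* if its real state appears in the record, *tracked* if it is operating while hidden, and *abandoned* if it idles from now on. Programs with risk zero are abandoned at once.

For hidden $n$ and quiet $s$ with $p(s)>0$, put

$$\nu_n(G,s)=Q(G,\zeta_n=s)/m(s).$$

Let $\mu_n(G,s)$ be the probability that the policy produces $G$ with $n$ tracked in state $s$. The following rules determine it recursively.

1. *Start.* Abandon the programs in $\Sigma$. Other programs that start loud are live. Track each $n\in\mathcal N$ with probability $\nu_n(\emptyset,s_n^0)$, and abandon it otherwise. Draw the first update from $Q$.

2. *Owner not hidden.* If the owner is not live, draw the update from $Q(\cdot\,|G)$. If it is live, draw its action from $Q(\cdot\,|G)$, execute it, and observe $s'$. Record $s'$ with probability $m(s')$, and a departure otherwise. Abandon the real program if $m(s')<1$.

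3. *Owner $n$ hidden.* For $f\in\{\mu,\nu\}$, let
$$\tilde f(s')=\sum_{s,a}f_n(G,s)\,Q(a|G,\zeta_n=s)\,P_\tau(s'|s,a).$$
If $n$ is tracked in $s$, execute an action drawn from $Q(\cdot\,|G,\zeta_n=s)$. If the new state is loud, announce it and make $n$ live. Whenever no real announcement occurs, announce each loud $s'$ with probability
$$\frac{\tilde\nu(s')-\tilde\mu(s')}{Q(G)-\sum_{s''\text{ loud}}\tilde\mu(s'')}.\tag{5}$$
After such a *simulated* announcement, abandon the real program.

4. *Trimming.* After each update $G\to G'$, consider each tracked $n$ other than the owner, in state $s$. Keep it with probability
$$\min\Big\{1,\frac{\nu_n(G',s)}{\mu_n(G,s)\,Q(G'|G)}\Big\},$$
and abandon it otherwise.

**Lemma 4.3.** *This policy is well defined, and its expected use of each resource is at most that of $\rho$. Its expected reward is at least that of $\rho$ minus*

$$2H(2\eta+\eta^2+1/\Lambda)+2\sqrt{2H\,\mathcal I(d)}.$$

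The three lemmas give the general result.

**Theorem 4.4 (Sampling theorem).** *Consider a population satisfying (P1)–(P3), with a code. Suppose that some feasible policy of length at most $D$ has expected reward $V$, where $D\ge H$. Then (4) yields a feasible policy with expected reward at least $V-\varepsilon$. At most*

$$k=\exp\big(O(DH^2/\varepsilon^3)\big)$$

*programs appear in its record. For input size $M$, solving (4) takes time $M^{O(k)}$. Running the policy takes $M^{O(k)}$ real arithmetic operations and random draws.*

Given $D$, $H$ and $\varepsilon$, the sample size $k$ does not depend on the number of programs, steps, states or constraints.

## 5. The Near-Optimal Screening Policy

A screening policy can make a decision about every disease on every date. The next lemma shows that far fewer decisions suffice, because a program can run slightly ahead of its instructions at little cost.

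**Lemma 5.1.** *Problem (1) can be written as a population satisfying (P1)–(P3), with reward $\min\{T_0,T^*\}/T_0$ and $T_0^{O(q)}$ states per program. For an explicit code, some feasible policy is within $\varepsilon T_0$ of the optimal survival and has length $O(H^2\varepsilon^{-1}\ln T_0)$. The same holds for the restriction to uninterrupted policies, with length $O(H^2\varepsilon^{-1})$.*

Applying Lemma 5.1 and Theorem 4.4, each with accuracy $\varepsilon/2$, proves our main result.

**Theorem 5.2.** *Under the assumptions of Section 3.1, let $M$ be the input size and $\varepsilon\in(0,1)$.*

*(i) A feasible policy within $\varepsilon T_0$ of the optimum of (1) can be computed in time $M^{O(qk)}$, where $k=T_0^{O((H/\varepsilon)^4)}$.*

*(ii) A feasible uninterrupted policy within $\varepsilon T_0$ of the best such policy can be computed in time $M^{O(qk)}$, where $k=\exp(O((H/\varepsilon)^4))$.*

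*In both cases the policy uses $M^{O(qk)}$ real arithmetic operations and random draws per patient, and at most $k$ programs write to its shared record.*

The sampling theorem also applies directly to other disease models.

**Corollary 5.3.** *Assume (P1)–(P3). Suppose that each program faces at most $J\ge1$ binary choices along any path, and no other choices. Then a feasible policy within $\varepsilon$ of the optimum can be computed in time $M^{O(k)}$, where $k=\exp(O(JH^3/\varepsilon^3))$.*

For a fixed horizon, this covers finite models with progressive diseases, unobserved adverse events, or a quality of life that depends jointly on the diseases present. Finally, exact solution is hard even in the simplest setting.

**Proposition 5.4.** *Computing the optimum of (1) is #P-hard, even with one risk vector, $T_0=3$, $q=2$, $H=1$, and calendars under which every policy is uninterrupted.*

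## 6. Conclusion, Limitations, Future Research

When total risk is bounded, near-optimal adaptive screening needs neither exponential time in the number of diseases nor communication among all programs. A shared record with a number of contributors independent of $N$ is enough.

The exponents are far too large for clinical use, and we report no experiments. The error is additive, the model must be known, and diseases must be independent given the risk vector. For policies that pause and resume freely, we have not obtained time polynomial in $T_0$. The obstacle is the $\ln T_0$ length of each resumption date. Removing this dependence, or the dependence on $H$, remains open.

## Impact Statement

This work is theoretical. Its policies maximize average survival, abandon some programs at random, and may withhold screening from patients with a poor prognosis. Clinical use would require explicit safeguards for equity.

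## References

Adelman, D. and Mersereau, A. J. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 56(3), 2008.

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67(2), 2003.

Altman, E. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

Anand, E., Karmarkar, I., and Qu, G. Mean-field sampling for cooperative multi-agent reinforcement learning. *NeurIPS*, 2025. arXiv:2412.00661.

Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58(1), 1999.

Ayer, T., Alagoz, O., and Stout, N. K. A POMDP approach to personalize mammography screening decisions. *Operations Research*, 60(5), 2012.

Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

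Brown, D. B., Smith, J. E., and Sun, P. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4), 2010.

Cevik, M., Ayer, T., Alagoz, O., and Sprague, B. L. Analysis of mammography screening policies under resource constraints. *Production and Operations Management*, 27(5), 2018.

Chawla, S., Christou, D., and Dang, T. Commitment gap via correlation gap. arXiv:2508.20246, 2025.

Derman, C. and Strauch, R. E. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37(1), 1966.

Dyer, M. E. and Frieze, A. M. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17(5), 1988.

Fu, H., Li, J., and Xu, P. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018. arXiv:1805.07742.

Hajjar, A. and Alagoz, O. Personalized disease screening decisions considering a chronic condition. *Management Science*, 69(1), 2023.

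Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

Narter, Y., Hüyük, A., van der Schaar, M., and Tekin, C. Unified screening for multiple diseases. *ICML*, 2025.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Zhang, X., Hong, Y., and Wang, W. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.

## A. Proofs of the Statements in Section 4

### A.1. Proof of Lemma 4.1

We show that thinning commutes with a step. Condition on the configuration and action. Programs other than the owner do not move, so we may thin them with the same coins before and after the step.

If the owner moves and is then thinned, it ends in $s'$ with probability $P_\tau(s'|s,a)v(s')/w(s)$. If it is thinned and then moves in $\mathcal M(v)$, the probability is the same. Hence the thinned laws satisfy the flow equations.

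Resources and length are preserved because $(v/w)(1/v)=1/w$ when $p>0$, and states of risk zero contribute nothing. States of risk 1 are always kept, so the reward is preserved. ∎

### A.2. Proof of Lemma 4.2

**An entropy function.** Let $u$ be any function with $0\le u\le w^*$. Draw a configuration and action from $\rho$ at step $\tau$. If the owner is present in state $s$, thin the other states with probabilities $u/w^*$ to obtain a set $y$. Let $\omega^u_\tau(s,a,y)$ be the probability of $(s,a,y)$ divided by $w^*(s)$. Let $\pi_\tau^u(a|s,y)$ be the corresponding conditional law of the action. Define

$$h(u)=-\sum_{\tau,s,a,y}p(s)\,\omega_\tau^u(s,a,y)\ln\pi_\tau^u(a|s,y).$$

Entropy is at most expected code length, so $0\le h(u)\le d$. A smaller $u$ gives a further thinning of $y$, so $h$ is nonincreasing in $u$. The virtual patient uses the policy $\pi^m$, and it has $(s,a,y)$ at step $\tau$ with probability $m(s)\omega_\tau^m(s,a,y)$.

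**First average.** The function $m_\kappa$ is nondecreasing in $\kappa$. Call a state *partial* if $0<m_\kappa<1$. Quiet states of positive risk are partial. Between finitely many breakpoints in $\kappa$, each partial state is kept with a probability in $(0,1)$ proportional to $\kappa$, and all other keeping probabilities are constant. Differentiating the thinning probabilities gives

$$\kappa\,\partial_\kappa\omega^m_\tau(s,a,y)=\sum_{v\in y\text{ partial}}\omega^m_\tau(s,a,y)-\sum_{v\notin y\text{ partial}}\omega^m_\tau(s,a,y\cup\{v\}).$$

When we differentiate $h$, the terms containing $\partial_\kappa\pi^m$ sum to zero. Therefore $-\kappa\,\partial_\kappa h(m_\kappa)$ equals

$$A(\kappa):=\sum_{\tau,s,a,y}\ \sum_{v\in y\text{ partial}}p(s)\,\omega_\tau^m(s,a,y)\ln\frac{\pi^m_\tau(a|s,y)}{\pi^m_\tau(a|s,y\setminus\{v\})}.$$

Each sum over $a$ is a nonnegative multiple of a Kullback–Leibler divergence. At the breakpoints, $h(m_\kappa)$ can only jump down. Integrating with respect to $\ln\kappa$ gives

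$$\mathbb E\,A(\kappa)\le d/\Lambda.\tag{6}$$

**Second average.** From now on, let $u=\eta m$ on quiet states and $u=m$ on loud states. Then $u\ge m_{\eta\kappa}$. Consequently,

$$\mathbb E[h(u)-h(m)]\le\frac1\Lambda\int_1^{e^\Lambda}\big(h(m_{\eta\kappa})-h(m_\kappa)\big)\frac{d\kappa}\kappa\le\frac{d\ln(1/\eta)}\Lambda.\tag{7}$$

The last step holds because the two integrals cancel outside intervals of logarithmic length $\ln(1/\eta)$.

**A comparison law.** Fix $\kappa$, $\Sigma$ and $n\in\mathcal N$. Define $Q^n$ by making three changes to $Q$.

- (a) Program $n$ is initially present with the same probability as before. Independently, the other programs have their initial $Q$-law conditioned on its absence.
- (b) While $n$ is present and quiet, the other programs apply $\pi^m$ with its state deleted.
- (c) While $n$ is present and quiet, it applies $\pi^u$ to the visible states.

Conditional laws at arguments of probability zero may be chosen arbitrarily.

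Until $n$ is announced, the $Q^n$-probability of a path has two factors. One depends only on the other programs' paths. The other depends only on the path of $n$ and the record. Thus, given a record in which $n$ is hidden, an update that $n$ does not own is independent of its path under $Q^n$.

Project both laws onto the record and the path of $n$, and apply the chain rule for divergence. Conditional on $G$, such an update contributes

$$\mathbb E\,\mathrm{KL}\big(Q(G'|G,\text{path of }n)\,\big\|\,Q^n(G'|G)\big).$$

This is at least the mutual information between that path and $G'$, and hence at least the mutual information between $\zeta_n$ and $G'$. All other contributions are nonnegative, and projection cannot increase divergence. Therefore

$$I_n\le\mathrm{KL}(Q\|Q^n).\tag{8}$$

**Bounding the divergence.** On full paths, the chain rule splits (8) into the contributions of (a), (b) and (c).

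For (a), let $\Pi_j$ be the standard $w^*$-law of the other programs conditioned on at most $j$ being present. The unconditioned probability of at most $k-1$ is at least $1-\eta^2$. It follows that $\Pi_k\ge(1-\eta^2)\Pi_{k-1}$ and

$$(1-\eta^2)\kappa x_n\le Q(n\text{ is initially present})\le\kappa x_n.\tag{9}$$

Given that $n$ is present, the others are a thinning of $\Pi_{k-1}$. Given that it is absent, they are a thinning of a mixture of $\Pi_{k-1}$ and $\Pi_k$. So (a) contributes at most $-\kappa x_n\ln(1-\eta^2)\le2\kappa x_n\eta^2$.

For (b), sum over $n$ and divide by $\kappa$. We obtain some of the terms of $A(\kappa)$, with $m(s)/\kappa$ in place of $p(s)$. Since $m(s)/\kappa\le p(s)/\eta$, the total is at most $A(\kappa)/\eta$.

For (c), the owner is quiet, so $m(s)/\kappa=p(s)$. Averaged over $\Sigma$, the visible part of $y$ is its thinning with probabilities $u/m$. This remains true given that the owner is outside $\Sigma$. Summing over $n$ and dividing by $\kappa$ therefore gives at most $h(u)-h(m)$ on average.

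By (6) and (7), the total is at most

$$2H\eta^2+\frac d{\eta\Lambda}+\frac{d\ln(1/\eta)}\Lambda\le\mathcal I(d).\qquad∎$$

### A.3. Proof of Lemma 4.3

**Invariants.** Fix $\kappa$ and $\Sigma$. We prove three statements by induction over updates.

1. The real record has law $Q$.
2. Given the record, the statuses and tracked states of different programs are independent.
3. For every hidden $n$, $\mu_n\le\nu_n$.

They hold for the empty record, and (9) gives $1-\eta^2\le\nu_n(\emptyset,s_n^0)\le1$.

Rules 1 and 2 produce the correct update law. For a live owner, this follows from (3) because its state has $m=1$.

Consider rule 3. By (3), the $Q$-probability of $G$ followed by the announcement of $s'$ is $\tilde\nu(s')$. If there is no announcement, the new value of $\nu_n$ at a quiet $s'$ is also $\tilde\nu(s')$. We have $\tilde\mu\le\tilde\nu$ and $\sum_{s'\text{ loud}}\tilde\nu(s')\le Q(G)$, so the numbers in (5) are nonnegative and sum to at most one. Real announcements of $s'$ have probability $\tilde\mu(s')$, and simulated ones supply the difference. This proves statement 1. The owner's new $\mu_n$ is at most $\tilde\mu$, which proves statement 3 for the owner.

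Every update depends only on the record, the owner's status and state, and fresh randomness. Trimming uses separate coins. This preserves statement 2. For a hidden program other than the owner, it also gives

$$\mu_n(G',s)=\min\{\mu_n(G,s)Q(G'|G),\ \nu_n(G',s)\},\tag{10}$$

which completes the induction.

**Resources.** By the invariants, the probability that a tracked or live owner takes $a$ in state $s$ at step $\tau$ is at most the corresponding $Q$-probability divided by $m(s)$. Abandoned programs use nothing. Resource use is thus at most that of the virtual patient, which equals that of $\rho$ by Lemma 4.1.

**Losses from abandonment.** Let $\Gamma$ be the expected number of abandoned programs whose final risk is 1. By (P1), this is the expected sum of their risks at abandonment. There are four sources of loss.

*Start.* Rule 1 loses at most $H\eta+H\eta^2$ on average, by the choice of $\Sigma$ and (9).

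*Live programs.* Rule 2 abandons a program only at risk below $\eta/\kappa$. Program $n$ appears in the record with probability at most $\kappa x_n$. The loss is at most $H\eta$.

*Simulated announcements.* For hidden $n$, let $e(G)=\sum_s p(s)\mu_n(G,s)/Q(G)$. We claim that $e(G)\le x_n<1/\kappa$. This holds initially and is preserved by (10).

At a step owned by $n$, let $\beta$ be the conditional probability of a real announcement. Announced states have risk at least $1/\kappa$. Given that there is no real announcement, the mean tracked risk is therefore at most

$$\frac{e(G)-\beta/\kappa}{1-\beta}\le e(G).$$

The draw in (5) is independent of the real state, so the claim follows. Each simulated announcement thus loses at most $x_n$ in conditional expectation. One occurs with probability at most $\kappa x_n$. Since $\mathbb E[\kappa x_n\mathbf 1\{\kappa x_n<1\}]\le1/\Lambda$, the total average loss is at most $H/\Lambda$.

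*Trimming.* Fix $n\in\mathcal N$ and write $\nu=\nu_n$. Define $\bar\mu$ by the recursion for $\mu_n$, but without removing mass at simulated announcements. Thus $\bar\mu$ follows the linear map $f\mapsto\tilde f$ at steps owned by $n$, and follows (10) at other updates. By induction, $\mu_n\le\bar\mu\le\nu$. The mass trimmed in (10) increases with the incoming mass, so it suffices to bound the loss of $\bar\mu$.

A *cell* is either a current pair $(G,s)$ or a past announcement of $n$. An announcement keeps the values of $\bar\mu$ and $\nu$ that the linear map gave it. Let $\phi(t)=t-1-\ln t$, and define

$$\Psi=\sum_{\text{cells with }\nu>0}p\,\nu\,\phi(\bar\mu/\nu).$$

Initially $\Psi=0$. At a step owned by $n$, the measures $p\bar\mu$ and $p\nu$ pass through the same kernel

$$\sum_aQ(a|G,\zeta_n=s)\,P_\tau(s'|s,a)\,p(s')/p(s).$$

This kernel is stochastic by (P1). Since $\phi$ is convex, $\Psi$ does not increase.

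At any other update, $\nu(G',s)=\nu(G,s)Q(G'|G,\zeta_n=s)$. The ratio $t=\bar\mu/\nu$ becomes $\min\{1,t\xi\}$, where

$$\xi=\frac{Q(G'|G)}{Q(G'|G,\zeta_n=s)}.$$

Under $Q(\cdot\,|G,\zeta_n=s)$ we have $\mathbb E\xi\le1$. Hence

$$\mathbb E\,\phi(\min\{1,t\xi\})\le\mathbb E\,\phi(t\xi)\le\phi(t)+\mathrm{KL}\big(Q(G'|G,\zeta_n=s)\,\big\|\,Q(G'|G)\big).$$

For quiet states, $p(s)\nu(G,s)=Q(G,\zeta_n=s)/\kappa$. Summing over cells and updates shows that the final value of $\Psi$ is at most $I_n/\kappa$.

The total of $p\nu$ is conserved and is at most $x_n$. The total of $p\bar\mu$ starts equal to it and falls only through trimming. Since $\phi(t)\ge(1-t)^2/2$ on $(0,1]$, the Cauchy–Schwarz inequality bounds the trimming loss by

$$\sum_{\text{final cells}}p\,\nu\,(1-\bar\mu/\nu)\le\sqrt{2x_nI_n/\kappa}.$$

Sum over $n$ and apply Cauchy–Schwarz, Jensen's inequality and Lemma 4.2. Adding the other three losses gives

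$$\Gamma\le H(2\eta+\eta^2+1/\Lambda)+\sqrt{2H\,\mathcal I(d)}.\tag{11}$$

**Reward.** Let $Z$ be the set of real final states of risk 1, and let $Z'$ be the final virtual configuration. All states in $Z'$ have risk 1, so they are visible and the record determines $Z'$.

We have $\mathbb E|Z|=\sum_nx_n$. By (3) and (P1), the expected sum of $p/m$ over the virtual configuration is constant in time. Hence $\mathbb E|Z'|\le\sum_nx_n$.

A real program of final risk 1 that was never abandoned is live, and its state belongs to both sets. The expected number of these programs is $\sum_nx_n-\Gamma$. Therefore

$$\mathbb P\{Z\ne Z'\}\le\mathbb E|Z\triangle Z'|\le2\Gamma.$$

The lemma follows from (P3), Lemma 4.1 and (11). ∎

### A.4. Proof of Theorem 4.4

Thin the flow of the given policy from $\mathcal M(1)$ to $\mathcal M(w^*)$. Realize the result by a Markov policy, and discard the runs that start with more than $k$ programs. What remains is $\sigma$ times a truncated flow. Resources and length do not increase, and the reward falls by at most $\eta^2$. So (4) has value at least $V-\eta^2$.

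Solve (4). In each system, run the policy of Lemma 4.3 with probability $\sigma$, and idle otherwise. This policy is feasible. Since $\sigma\ge1/2$, the lengths $d$ of the flows have population average at most $2D$. By (2), $\mathcal I(d)$ has average at most $4H\eta^2$, and $1/\Lambda\le\eta^3/2$. By Jensen's inequality, the shortfall from $V$ is at most

$$\eta^2+2H(2\eta+\eta^2+\eta^3/2)+2\sqrt8\,H\eta\le12H\eta=\varepsilon.$$

Configurations never grow, so there are $M^{O(k)}$ of them, and at most $k$ programs appear in any record. Thus (4) has size $M^{O(k)}$. Along the realized record, the forward recursion computes the joint $Q$-probability of that record and each configuration. This gives $\nu_n$ and all conditional laws in rules 1–4. The values of $\mu_n$ along the record follow from (5) and (10). Each update takes $M^{O(k)}$ operations. ∎

## B. Proofs of the Statements in Section 5

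### B.1. Proof of Lemma 5.1

**The programs.** Use one system for each risk vector. Split each date into four rounds, with one step per disease in each round: choose samples, reveal results, choose diagnoses, and reveal the next date's events. After all decisions, a closing step reveals each $\Theta_n$. In the uninterrupted case, a skipped calendar date disables further sampling of that disease.

Let $p$ be the posterior probability of $\Theta_n=1$. A sample uses $c_n$ of the budget. A diagnosis uses $1-p$ of a resource with limit $\alpha_n$. Forbidding samples and diagnoses at $p=0$ loses nothing, because those samples can be simulated.

Set $\lambda=6H/(\varepsilon B)$ and $\gamma=\varepsilon/(3H)$. For disease $n$, let $O_i$ be the odds against disease computed from the prior and the first $i$ results alone. Place a *gate* before sample $i+1$ with probability

$$g_0=1,\qquad g_i=\min\{1,\lambda c_n(1+O_i)\}\quad(i\ge1).$$

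Gates are the controller's own independent coin flips, drawn when result $i$ arrives.

Let $t^+$ be the last date $t'<T_0$ with $\lfloor F_n(t')/\gamma\rfloor=\lfloor F_n(t)/\gamma\rfloor$. The dates of the form $t^+$ are *review dates*. Each disease has at most $1+1/\gamma$ of them.

A state consists of the date and round, the result counts, any diagnosis or event date, and a bounded number of flags. There are $T_0^{O(q)}$ states, and (P1)–(P3) hold. Every policy for these programs is a screening policy with the same survival, cost and false positive rates.

**The code.** When only idling is available, it has length zero. The other lengths are as follows.

| Situation | Act | Idle |
|---|---|---|
| Sampling, no gate | $0$ | $\infty$ |
| Sampling at a gate, unrestricted case | $\lceil1+\ln T_0\rceil$ | $1/T_0$ |
| Sampling at a gate, uninterrupted case | $1$ | $1$ |
| Diagnosis on a review date | $1$ | $1$ |
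| Diagnosis on another date | $\infty$ | $0$ |

Each row satisfies $\sum_ae^{-\ell}\le1$.

**The policy.** Let $\pi$ follow an optimal policy with probability $1-\varepsilon/3$ and idle otherwise. Define $\tilde\pi$ by simulating $\pi$ as follows.

- Take every available sample that has no gate, and store its result. Take a gated sample when $\pi$ requests it.
- Answer the $i$th request of $\pi$ with the $i$th result for that disease.
- If $\pi$ diagnoses at $t$, diagnose at $t^+$, unless the disease has by then struck or been ruled out. Conceal from $\pi$ any event during this delay.

Every request is answered on time. Results are conditionally i.i.d., so the simulated run has the correct law, and it does not depend on the gates. If $\pi$ is uninterrupted, so is $\tilde\pi$. False positive rates do not increase.

Draw all results and potential event times in advance. Let $S$ be the number of samples that $\pi$ requests for disease $n$. Let $S^\circ$ and $t^\circ$ be its sample count and diagnosis date in the run where the event of disease $n$ is suppressed. Then $S\le S^\circ$, with equality if $\Theta_n=0$. Given the randomness of $\pi$ and of the other diseases, $S^\circ$ is a stopping time for the results.

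For any nonnegative function $U$ of that randomness and the first $i$ results, Bayes' rule gives

$$\mathbb E[(1-\Theta_n)\,U\,\mathbf 1\{O_i<\infty\}]=\mathbb E[\Theta_nO_iU].\tag{12}$$

**Survival.** The delay harms the patient only if $\Theta_n=1$ and $t^\circ<T_n\le(t^\circ)^+$ for some $n$. Given $\Theta_n=1$, the date $t^\circ$ is independent of $T_n$. So harm has probability at most $\gamma H=\varepsilon/3$. Including the initial mixture, expected survival falls by at most $2\varepsilon T_0/3$.

**Cost.** Assume $c_n>0$, since otherwise extra samples are free. For $i\ge S$, sample $i+1$ is taken only if there is no gate at positions $S,\dots,i$. This has conditional probability

$$W_i(S)=\prod_{l=S}^i(1-g_l).$$

If $W_i(S)>0$, then $c_n(1+O_i)=g_i/\lambda$. Also, $\sum_{i\ge j}g_iW_i(j)\le1$ for every $j$.

The expected extra cost on $\{\Theta_n=1\}$ is therefore at most $x_n/\lambda$. By (12), the expected extra cost on $\{\Theta_n=0\}$ is at most

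$$\mathbb E\Big[\Theta_n\sum_{i\ge S^\circ}c_nO_iW_i(S^\circ)\Big]\le x_n/\lambda.$$

The total extra cost is at most $2H/\lambda=\varepsilon B/3$. The initial mixture leaves this much of the budget unused, so $\tilde\pi$ is feasible.

**Length.** Since $p$ is the posterior, we may replace it by $\Theta_n$ in the definition of length. The expected number of gates passed, weighted by $\Theta_n$, is

$$
\begin{aligned}
\mathbb E\Big[\Theta_n\sum_{i<S}g_i\Big]
&\le x_n+\lambda c_n\mathbb E[\Theta_nS]+\lambda c_n\sum_i\mathbb E[\Theta_nO_i\mathbf 1\{S^\circ>i\}]\\
&\le x_n+\lambda c_n\mathbb E[S],
\end{aligned}
$$

again by (12). Summing over diseases and averaging over risk vectors gives at most $H+\lambda B=O(H/\varepsilon)$.

Idling at gates adds at most 1 to the code length of a disease. Review dates add at most $1+1/\gamma$. Together they contribute $O(H^2/\varepsilon)$ to the length. Each gate passed costs $O(\ln T_0)$ in the unrestricted case and 1 in the uninterrupted case, which gives both bounds. ∎

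### B.2. Proof of Corollary 5.3

Give both actions length 1 at each binary choice, and give forced actions length zero. By (P1), program $n$ contributes the expectation of its final risk times its number of choices. This is at most $Jx_n$. Every policy thus has length at most $JH$, and Theorem 4.4 applies. ∎

### B.3. Proof of Proposition 5.4

Given positive integers $a_1,\dots,a_N$ and a bound, counting the sets $U\subseteq[N]$ whose sum $a(U)$ is at most that bound is #P-hard (see Dyer & Frieze, 1988). Put $W=2(\sum_na_n)^2$. We use diseases $0,\dots,N$, with $T_0=3$, every event time equal to 2, and every $\alpha_n=0$.

For $n\ge1$, let $x_n=a_n/(2W)$ and provide a free test at date 0. It is always positive under disease, and is positive with probability $(1/2-x_n)/(1-x_n)$ otherwise. The set $U$ of positive results is uniform. No posterior equals 1, so none of these diseases can be diagnosed. The probability of surviving them given $U$ is

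$$\psi(U)=\prod_{n\in U}(1-a_n/W).$$

Disease 0 has risk $1/2$ and a perfect test of cost 1 at date 1. The risks sum to less than 1. Sampling disease 0 after seeing $U$ adds $\psi(U)/2$ to expected survival. At budget $j2^{-N}$, the optimal gain over idling is therefore $2^{-N-1}$ times the sum of the $j$ largest values of $\psi$. Consecutive optima reveal the $j$th largest value.

The Bonferroni inequalities give

$$a(U)-\tfrac14\le W(1-\psi(U))\le a(U).$$

We thus recover the $j$th smallest subset sum, and binary search over $j$ solves the counting problem. ∎
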